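\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\defn}{\textit}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{When Later Questions Cost More: A Conditional Lower Bound for
Prefix Coding with Quadratic Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ sorted weights, a prefix code of minimum expected length can
be found in linear time, and in near-linear time if lengths are
bounded. For other convex penalties, Baer's generalization of the
Package-Merge algorithm takes $O(n(l_{\max}-l_{\min}))$ time. We give
a conditional limit on how far this can be improved, one that already
applies to mean square length. If binary codes minimizing
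$\sum_i p_il_i^2$ can be found in $O(n^{4/3-\epsilon})$ steps of a
machine with unit-cost arithmetic, then the same machine can decide
satisfiability of Boolean formulas with $N$ variables and size $s$ in
$2^{(1-\eta)N}s^{O(1)}$ steps, for some $\eta>0$. The same follows
from an $O(nl_{\max}^{1/3-\epsilon})$-step algorithm for
$l_{\max}=\lceil n^\alpha\rceil$, where $3/5<\alpha\le1$. The hard
instances have weights of polynomial bit length. A second version of
the result holds on the ordinary word RAM, for algorithms that
preprocess the weights and are then told to change each by at most one.
The reduction extends to fringe-limited coding with a quadratic penalty
and to minimum-delay coding.
\end{abstract}

\section{Introduction}

Suppose that Twenty Questions is played for money. The first question
costs one dollar, the second three, the third five, and so on, so that
$l$ questions cost $l^2$ dollars. A questioner who is down to four
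objects, with probabilities $0.4$, $0.3$, $0.15$, and $0.15$, can either
halve the set twice or guess the objects one at a time. If $z$
questions have already been asked, the expected cost of guessing exceeds
that of halving by $0.3-0.2z$. Thus the best way to finish depends on
how long the game has lasted. At a flat price per question there is no
such dependence. We show here that the dependence is rich enough to
carry out computations.

In coding terms, the objects are input symbols with weights $p_i$, and
$l_i$ is the length of the $i$th codeword of a prefix code. For a fixed
integer $\beta\ge0$, let
$$\varphi(\delta)=\delta^2+\beta\delta .$$
The problem we consider is
\begin{equation}
\begin{array}{ll}
\mbox{Given} & p_1\ge\cdots\ge p_n>0 \mbox{ and } l_{\max}\\
\mbox{Minimize} & \sum_i p_i\varphi(l_i)\\
\mbox{subject to} & \sum_i 2^{-l_i}\le1,\quad l_i\in\{0,\ldots,l_{\max}\}.
\end{array}
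\label{problem}
\end{equation}
This is a special case of Baer's length-bounded problem \cite{Baer},
which also allows a minimum length $l_{\min}$, a nonbinary alphabet, and
any convex increasing penalty. Quadratic penalties are among his
motivating examples. He solves the general problem in
$O(n(l_{\max}-l_{\min}))$ time and the linear-penalty problem in
$n^{1+o(1)}$ time, and he closes by asking whether these times can be
lowered. It is natural to hope that a penalty as simple as $\delta^2$
also admits an $n^{1+o(1)}$-time algorithm.

We show that it does not, under the following assumption. The
\defn{formula hypothesis} states that there is no $\eta>0$ for which
satisfiability of formulas over $\wedge,\vee,\neg$, with $N$ variables
and $s\ge N$ literal occurrences, can be decided deterministically in
$2^{(1-\eta)N}s^{O(1)}$ time. Assuming it, (\ref{problem}) has no
$O(nl_{\max}^{1/3-\epsilon})$-time algorithm for
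$l_{\max}=\lceil n^\alpha\rceil$ and $3/5<\alpha\le1$. In particular,
with no length limit, it has no $O(n^{4/3-\epsilon})$-time algorithm.

As in \cite{Baer}, arithmetic operations and comparisons on weights
count as single steps, and the hypothesis must be assumed for this
machine. (We have in mind a machine that cannot round long numbers.)
The distinction matters because our weights have polynomially many bits.
We therefore also prove a version that needs the hypothesis only for the
ordinary word RAM. In it, the long weights are given in advance for
polynomial-time preprocessing, and the input proper changes each of them
by at most one.

Section~\ref{prior} reviews related work, and Section~\ref{paths}
restates Package-Merge in the form we need. Sections~\ref{clusters}
through~\ref{lanes} build the hard weights, from lightest to heaviest.
Section~\ref{bound} proves the lower bound, and Section~\ref{ext}
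applies it to related problems.

\section{Prior Work}
\label{prior}

Two kinds of penalty are known to be easy. Without length bounds,
linear and exponential penalties are minimized by greedy merging
\cite{Huff,HKT,Humb}, in linear time for sorted weights \cite{Leeu}.
With length bounds, the linear penalty leads to a shortest path with a
prescribed number of edges in a Monge graph \cite{LaPr,Baer}. Schieber
\cite{Schi} found such paths in $n^{1+o(1)}$ time. Chi and Lian
\cite{ChLi} recently improved this, obtaining
$O(n\log(l_{\max}+1))$ time for binary length-limited coding.

For quadratic penalties, Larmore \cite{Larm} gave an $O(n^3)$-time
algorithm as a step toward minimizing queueing delay. Baer
\cite{Baer06} reduced this to $O(n^2)$ by generalizing the Package-Merge
algorithm of Larmore and Hirschberg \cite{LaHi}. Fujiwara and Jacobs
\cite{FuJa} allowed each symbol its own cost function. They solved the
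nondecreasing convex case by the same method, and their hardness results
concern arbitrary cost functions supplied with the input. We know of no
published superlinear lower bound, conditional or otherwise, for a fixed
convex penalty and sorted weights.

Formula and branching-program satisfiability were developed as sources
of hardness in \cite{AHVW,AbBr}. The formula hypothesis should not be
confused with the strong exponential time hypothesis for clauses of fixed
width, which was refuted in 2026. It follows from the corresponding
hypothesis for clauses of unrestricted width, which remains open
\cite{SH,After}.

Our reduction borrows several tools. Evaluating a formula by a
series-parallel network is classical. Encoding assignments by residues
modulo primes goes back to Stockmeyer and Meyer \cite{StMe}. Writing a
bivariate polynomial as a sum of polynomials in linear forms is standard
in tomography \cite{LoSh}. Our codes examine tables along arithmetic
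progressions, whose detection was proposed as a source of hardness by
Dudek et al.\ \cite{Dudek}. We make no assumption about that problem,
which for fixed length now has subquadratic algorithms \cite{ALPPW}.

\section{Paths and Cuts}
\label{paths}

It is convenient to hang the code tree from a vertex at depth~$z$.
Consider $n'$ weights $q_1\le\cdots\le q_{n'}$, now in increasing order,
and let $S(y)=q_1+\cdots+q_y$. Put
$$c_l=l+(\beta-1)/2,\qquad \gamma_l=c_{l+1}/c_l=1+1/c_l ,$$
so that $\varphi(l)-\varphi(l-1)=2c_l$. Logarithms are binary.

\begin{definition}
A \defn{path} is a sequence of integers $a_z,\ldots,a_{l_{\max}}$ with
$a_z=n'-1$ and $a_{l_{\max}}=0$, such that each $y_l=2a_{l-1}-a_l$ lies
in $[0,n']$. Its \defn{cost} is $\sum_{l>z}2c_lS(y_l)$.
\end{definition}

In a code tree, $a_l$ counts the internal vertices of depth at least
$l$, and $y_l$ counts the codewords of length at least~$l$. We use
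Theorem~2 of \cite{Baer}, which here says the following. Give the pair
$(i,l)$, $z<l\le l_{\max}$, width $2^{z-l}$ and weight $2c_lq_i$. Then
the least weight of a set of pairs of total width $n'-1$ equals the
least penalty of a code tree rooted at depth $z$, minus
$\varphi(z)S(n')$. A path is just such a set that takes the $y_l$
lightest pairs on each level. It thus suffices to study paths of least
cost, which we call optimal.

Package-Merge forms a sorted list $\LL_l$ for each level. Its
\defn{items} are the \defn{leaves} $q_1,\ldots,q_{n'}$ and, for
$l<l_{\max}$, some \defn{packages}. We normalize so that the $j$th
package of $\LL_l$ weighs $\gamma_l$ times the sum of items $2j-1$ and
$2j$ of $\LL_{l+1}$. Say that the $a$ lightest packages and $y$
lightest leaves of a list form a \defn{cut} if none of them is heavier
than any remaining item.

By downward induction on $l$, the least cost of levels
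$l,\ldots,l_{\max}$, given $a_{l-1}$, is $2c_l$ times the sum of the
first $2a_{l-1}$ items of $\LL_l$. Hence \emph{a path is optimal if and
only if $(a_l,y_l)$ is a cut of $\LL_l$ for every $l$.}

\section{Clusters of Weights}
\label{clusters}

We arrange the weights in narrow clusters, each about half as heavy as
the one above it. An optimal path visits one cluster per level. Exact
ties among the heavier weights let it arrive at any of $K$ depths, and
at any of about $R$ places within a cluster. The depth of arrival then
sets the speed at which the path moves sideways through later clusters.
Thus optimal paths trace about $KR$ different lines. About $K$ further
clusters, of about $R$ leaves each, test nearly $K$ truth assignments on
each line. With $R$ near $K^2$, this tests nearly $K^4$ assignments
using little more than $K^3$ weights.

Fix a formula $\Phi$ with $s$ literal occurrences, and let $T=s+2$.
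Section~\ref{eval} defines an integer $m=O(s^2\log K)$ with
$m\ge\max(T,\log K)$. Let $K$, $G$, and $R$ be powers of two with
\begin{equation}
m^6\le G\le K,\qquad K^2G^2\le R\le K^4 .
\label{params}
\end{equation}
Asymptotic notation refers to $K\to\infty$, with constants depending
only on~$\beta$. Put
$$l_0=K^3G^2,\qquad \kappa=\frac1{KG},$$
$$\sigma=\frac1{T(1+\kappa)l_0^2},\qquad \tau=\frac{T\log K}{KG^2}.$$
Note that $\tau=o(\kappa)$. We assume that $l_{\max}\ge2l_0$.

The \defn{clusters} are numbered $0,\ldots,h$ from the top, where $h$
will be $O(K\log K)$. Let $B_k=2^{-k}/c_{l_0+k}$. An item of cluster
$k$ has \defn{position} $u$ if its weight is $B_k(1+\sigma u)$. The
leaves of a cluster are ours to choose, with positions in $[-2R,2R]$.
Its packages in $\LL_l$ are those formed from cluster $k+1$ of
$\LL_{l+1}$. Every cluster will have an even number of items, cluster
$0$ will have no leaves, and every leaf outside the clusters will weigh
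at least $(1-o(1))B_0$. By \defn{lane} $\theta$ we mean that each
cluster $k$ is viewed in list $\LL_{l_0+\theta+k}$.

\begin{lemma}
\label{drift}
For $k\ge1$ and $l_0/2\le l\le l_0+K+k$, list $\LL_l$ begins with
clusters $h,h-1,\ldots,k$, in that order. In a lane with
$|\theta|\le K$, two paired items of mean position $u$ form a package of
position
$$u-T(1+\kappa)\theta+O(\tau).$$
\end{lemma}

\begin{IEEEproof}
We have $B_k=2\gamma_{l_0+k}B_{k+1}$, $\sigma R=o(1)$, and
$\gamma_l^h=1+o(1)$ for $l\ge l_0/2$. Thus the items of cluster $k$
weigh $(1+o(1))B_k$. Use downward induction on $k$, with the added
claim that all items after cluster $k$ weigh at least $(2-o(1))B_k$.
This holds for $k=h$ because every package weighs at least $2q_1$. It
passes from $k+1$ to $k$ because cluster sizes are even, so that no pair
straddles the end of a cluster.

For the second statement, let the package lie in cluster $k$ at position
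$u'$, and let $c=c_{l_0+k}$. Then
$$\frac{1+\sigma u'}{1+\sigma u}
=\frac{\gamma_{l_0+\theta+k}}{\gamma_{l_0+k}}
=1-\frac{\theta}{(c+\theta)(c+1)} .$$
As long as $u=O(R)$, this gives
$$u-u'=T(1+\kappa)\theta\,\bigl(1+O(h/l_0+\sigma R)\bigr),$$
in which the error is $O(\tau)$. Positions do remain $O(R)$, since
$hTK=o(R)$.
\end{IEEEproof}

Most clusters have a \defn{spacing} $\Delta$, a power of two. Their
packages are numbered in increasing order by the integers in
$(-R/\Delta,R/\Delta]$, and so are their leaves, if they have any. A
path \defn{exits} such a cluster at $x'$, and \defn{reads} $y$, if its
cut contains the packages numbered up to $x'$ and the leaves numbered up
to~$y$. It \defn{enters} where it exited the cluster above. If it
enters at $x$, then
$$x'+y=2x .$$
If the cluster has no leaves, then $x'=2x$, and the cluster above has
spacing $2\Delta$.

We make no precise claims near the ends of a cluster. Statements about
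item $j$ are meant for a \defn{window} of values of $\Delta j$, which
starts as $(-R,R]$ and loses $O(TK+\Delta)$ at each end with each
cluster going up. Within the window, a step of a path likewise changes
$\Delta x$ by $O(TK+\Delta)$. The spacings of all clusters will sum to
$O(R/G)$, so these amounts total $o(R)$. Unless stated otherwise, lanes
satisfy $0\le\theta<K$.

\begin{lemma}
\label{step}
Suppose that, in lane $\theta$, package $j$ of a cluster is within $E$
of position $\Delta j+u_0$, and leaf $i$ is within $E'$ of
$\Delta i+\lambda$. Let $d$ be an integer with
$$|\lambda-u_0-2d\Delta|<\Delta-E-E' .$$
Then the only cut entering at $x$ exits at $x+d$. Package $x$ of the
cluster above is within $(E+E')/2+O(\tau)$ of
$$\Delta x+(u_0+\lambda)/2-T(1+\kappa)\theta .$$
\end{lemma}

\begin{IEEEproof}
The inequality makes package $x+d$ strictly lighter than leaf $x-d+1$,
and leaf $x-d$ strictly lighter than package $x+d+1$. This determines
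the cut. Comparing the cuts for $x-1$ and $x$ shows that pair $x$
consists of package $x+d$ and leaf $x-d$. Now apply Lemma~\ref{drift}.
\end{IEEEproof}

\section{Evaluating a Formula}
\label{eval}

We call the lightest group of clusters the \defn{evaluator}. It
imitates a simple kind of program.

\begin{definition}
A \defn{run} of a program occupies one of the \defn{tracks}
$0,\ldots,T-1$ and obeys the instructions in order:
\begin{itemize}
\item $\mathrm{fork}(r)$: a run on $r$ may move to $r+1$;
\item $\mathrm{up}(r)$: a run on $r$ must move to $r+1$;
\item $\mathrm{down}(r)$: a run on $r+1$ must move to $r$;
\item $\mathrm{test}(r)$: a run on $r$ is charged if a specified literal
is false;
\item $\mathrm{bonus}(r)$: a run on $r$ is rewarded.
\end{itemize}
\end{definition}

Push negations down to the variables, and let $|\Phi|$ be the number of
literal occurrences in $\Phi$. We define a program $\Pi(\Phi,r)$ on
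tracks $r,\ldots,r+|\Phi|-1$. For a literal, it is $\mathrm{test}(r)$.
For $\Phi_1\wedge\Phi_2$, it is $\Pi(\Phi_1,r)$ followed by
$\Pi(\Phi_2,r)$. For $\Phi_1\vee\Phi_2$, with $r'=r+|\Phi_1|$, it is
\begin{gather*}
\mathrm{fork}(r),\ \mathrm{up}(r+1),\ldots,\mathrm{up}(r'-1),\\
\Pi(\Phi_1,r),\ \Pi(\Phi_2,r'),\ \mathrm{down}(r'-1),\ldots,\mathrm{down}(r).
\end{gather*}
By induction, every run starting on $r$ ends on $r$, and some such run
is never charged if and only if $\Phi$ is true. The \defn{block
program}, whose runs start and end on track $0$, is
$$\mathrm{fork}(0),\ \mathrm{bonus}(1),\ \Pi(\Phi,1),\ \mathrm{down}(0).$$
It has $O(s^2)$ instructions. Every fork is reached by some run, and
\emph{every fork leads to a track that no run occupies just before it.}

Let $Q_1,Q_2,\ldots$ be as many of the first primes as have product at
most $K$. By Chebyshev's estimates, the largest, $Q$, is $O(\log K)$.
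Each instruction is given a \defn{stage} of $24+\log K+Q$ consecutive
clusters of spacing~$1$. The stages of the block program form a
\defn{block}, and $m$ is the number of clusters in a block. From the
top, the evaluator consists of:
\begin{enumerate}
\item stages for $\mathrm{down}(T-2),\ldots,\mathrm{down}(0)$, which
bring every track to $0$;
\item $\lfloor K/m\rfloor$ blocks;
\item a cluster without leaves, and then cluster $h$, with leaves at
positions $(i+3/2)/4$ for $-4R<i\le4R$.
\end{enumerate}

In a stage, the \defn{nominal position} of package $j$ is $j-2T\theta$,
and its error is its distance from there. In the lowest cluster of the
lowest stage, errors are $O(T/G)$ by Lemma~\ref{drift}. The track of a
path entering at $x$ is $x\bmod T$.

A cluster is \defn{plain} if each leaf $i$ is at position $i$. By
Lemma~\ref{step}, errors $E\le2/3$ in a plain cluster become
$E/2+O(T/G)$ in the cluster above. The only cut is the \defn{straight}
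one, which exits at $x+T\theta$ and reads $y=x-T\theta$. It contains
the packages of nominal position at most $y$, and it preserves the
track. Moving the leaves by $o(1)$ leaves this cut unchanged and adds
$o(1)$ to the error.

All clusters of a stage are plain, except the first cluster of an up,
down, or fork stage. There we move leaves as follows, for each
$y\equiv r\pmod T$ with $|y|\le R-2$:
\begin{center}
\begin{tabular}{lll}
instruction & leaves & new positions\\ \hline
$\mathrm{up}(r)$ & $y,\ y+1$ & $y+4/3,\ y+5/3$\\
$\mathrm{down}(r)$ & $y+1,\ y+2$ & $y+1/3,\ y+2/3$\\
$\mathrm{fork}(r)$ & $y$ & $y+1$
\end{tabular}
\end{center}
The last $\log K$ clusters of the stage reduce errors to $O(T/G)$, so
the cuts can be read off from nominal positions. For up, the straight
cut reading $y$ exchanges leaf $y$ for the package at $y+1$, and so
moves up a track. For down, the straight cut reading $y+1$ exchanges
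the package at $y+1$ for leaf $y+2$, and so moves down a track. For
fork, the cut on track $r$ takes the lighter of leaf $y$ and the package
at $y+1$. All other cuts are straight. In each case the mean position
of a pair changes by at most $1/2+o(1)$. The errors passed to the stage
above are therefore below $2/3$, as required.

We make one exception. Let $X=mK$. In each block, choose
$\lfloor R/(4TX)\rfloor$ disjoint intervals $[y_0,y_0+TX)$ within
$[0,R/4]$, with $T$ dividing $y_0$, and call them \defn{slots}. There
are at least $R/(16m^3)\ge R/G$ slots in all. The opening
$\mathrm{fork}(0)$ of a block moves only the leaves $y_0+T\xi$ with
$0\le\xi<K$. Suppose that a path in lane $\theta$ meets such a leaf.
If it is on track $r$ in a plain cluster $t$ levels later in the block,
then it reads
\begin{equation}
y_0+T(\xi+t\theta)+r,
\label{read}
\end{equation}
which lies in the same slot.

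So far, each fork is only approximately a tie. This is not enough,
because weights halve at every level, and a small error at a fork can
outweigh all the tests after it. We need exact ties for all $K^2$ pairs
$(\xi,\theta)$, using far fewer than $K^2$ leaves. The next lemma
provides them. It relies on $c_l$ being linear in~$l$.

For a polynomial $F$, let $\|F\|$ be the sum of the absolute values of
its coefficients after each variable is scaled by $X$. This norm is
submultiplicative, and it bounds $|F|$ when the variables lie in
$[0,X]$.

\begin{lemma}
\label{ridge}
Let $X\ge2$ and $c\ge X^2$, and let $F(\zeta,\theta)$ have degree at
most $2$. There are polynomials $f_1,\ldots,f_{23}$ with
$\|f_i\|=O(\|F\|/c)$ such that
$$\sum_{i=1}^{23}(c+\theta+i)f_i(\zeta+i\theta)=F(\zeta,\theta).$$
\end{lemma}

\begin{IEEEproof}
Let $\DD=(c+\theta)\partial_\zeta+\partial_\theta$. On polynomials of
bounded degree, $\DD$ increases the norm by a factor of $O(c/X)$. If
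$\zeta$ is counted as having degree $2$, then $\DD$ lowers degrees, so
$\DD^5F=0$. Define
\begin{align*}
\omega&=\theta+(\theta^2/2-\zeta)/c,\\
\chi&=\theta-\omega+\frac{\omega^2}{2c}
=\frac\zeta c+\frac{\omega^2-\theta^2}{2c}.
\end{align*}
Then $\DD\omega=0$, and hence $\DD\chi=1$. Also
$\|\omega-\theta\|\le1$, and hence $\|\chi\|\le3X/c$. The polynomial
$$\Psi=\sum_{j=0}^4\frac{(-1)^j}{(j+1)!}\,\chi^{j+1}\DD^jF$$
satisfies $\DD\Psi=F$ by telescoping. It has degree at most $22$ and
norm $O(X\|F\|/c)$.

By Vandermonde's determinant, the powers $(\zeta+i\theta)^j$,
$1\le i\le j+1$, are a basis for the homogeneous polynomials of degree
$j$. Thus $\Psi=\sum_{i=1}^{23}H_i(\zeta+i\theta)$, where the $H_i$ have
degree at most $22$ and norm $O(\|\Psi\|)$. Apply $\DD$ and take
$f_i=H_i'$.
\end{IEEEproof}

\begin{lemma}
\label{forks}
Leaves in the $23$ clusters after each fork can be moved by $o(1)$ so
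that the following holds for sequences of cuts entering the evaluator at
$|x|\le R/2$. Each starts every block on track $0$. If it does not
meet a moved leaf of the opening fork, it stays on track $0$ through the
block. If it does, its possible continuations through the block are
exactly the runs of the block program.
\end{lemma}

\begin{IEEEproof}
It remains only to make both choices at each fork cuts. Treat the forks
from the bottom up. Fix a slot, and let $\mathrm{fork}(r)$ lie in
cluster $k$, which is $t$ levels after the start of its block. For
given $(\xi,\theta)$, compare two continuations. One takes this fork,
the other declines it, and both decline all later forks of the block.
They exit the block at the same place. Let $2F$ be the cost of the
first minus that of the second.

Our correction for a fork will change $S$ only at readings on the track
to which it leads, and only during its own stage. Since forks lead to
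unoccupied tracks, neither continuation reads a value corrected for a
later fork. So $F$ is a signed sum of uncorrected leaf weights, each
multiplied by some $c_l$. By (\ref{read}) and periodicity modulo $T$,
the pattern of this sum does not depend on $(\xi,\theta)$, and both
factors of each term are affine in $(\xi,\theta)$. Thus $F$ is a
polynomial of degree at most $2$.

Later forks are already ties, so both continuations are optimal after
their first step. Hence $F$ is $c_{l_0+\theta+k}$ times the difference
in weight between the package and the leaf that compete at this fork.
With $c=c_{l_0+k}$, we get
$$|F|=O(cB_k\sigma T/G)\quad\mbox{for integers } 0\le\xi,\theta<K.$$
By interpolation, the same bound holds for the coefficients of $F$ when
$\xi$ and $\theta$ are scaled by $K$. In the variables
$\zeta=\xi+t\theta$ and $\theta$, we have $\|\xi\|\le m^2K$, and so
$\|F\|=O(m^4cB_k\sigma T/G)$.

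Apply Lemma~\ref{ridge} to $-F$. For $1\le i\le23$ and $0\le\zeta<X$,
add $f_i(\zeta)$ to leaf $y_0+T\zeta+r+1$ of cluster $k+i$, and subtract
it from the next leaf. This changes $S$ at that reading alone.
Positions move by $O(m^4T/G)=O(1/m)$, so the cuts in these clusters are
still straight. The two continuations now have equal cost, and so both
choices are cuts.
\end{IEEEproof}

\section{Reaching Every Position}
\label{positions}

Above the evaluator, we place clusters that let a path in any lane reach
any central position. We describe them from the bottom up. Let
$\nu_0=2T(1+\kappa)$. First come $3\log K$ plain clusters. By
Lemma~\ref{step}, with $u_0=-\nu_0\theta$ and $d=T\theta$, they bring
package $j$ to position $j-\nu_0\theta+O(\tau)$. From here on, package
$j$ will have position
\begin{equation}
\Delta j+\mu-\nu\theta+O(\tau),\quad |\mu|\le2\Delta,\quad
\nu_0\le\nu\le2\nu_0 .
\label{inv}
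\end{equation}
We use three kinds of cluster.

A \defn{quiet} cluster has leaves at $\Delta i+\lambda$. We choose
$\lambda\in[0,2\Delta)$ so that, in each of the $K$ lanes,
$\lambda-\mu+\nu\theta$ is at least $\Delta/(4K)$ from every odd
multiple of $\Delta$. This is possible because each lane excludes
values of total length only $\Delta/(2K)$. By Lemma~\ref{step}, the
cluster shifts all paths of a lane equally. It halves the error, up to
$O(\tau)$, and replaces $(\mu,\nu)$ by
$((\mu+\lambda)/2,(\nu+\nu_0)/2)$.

A \defn{tie} cluster for lane $\theta^*$ is used only when
$\nu\le\nu_0+\kappa$. Choose $\lambda\in[0,2\Delta)$ and an integer $d$
with $\lambda-\mu+\nu\theta^*=(2d+1)\Delta$. Within the window, give
leaf $i$ exactly the weight that package $i+2d+1$ has in lane
$\theta^*$. Its position is then $\Delta i+\lambda+O(\tau)$. Put the
other leaves at $\Delta i+\lambda$. In lane $\theta^*$, a path entering
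at $x$ may exit at either $x+d$ or $x+d+1$, and pair $x$ has the weights
of package $x+d$ and leaf $x-d$. In any other lane,
$\nu(\theta-\theta^*)$ differs from the integer $2T(\theta-\theta^*)$ by
at least $\kappa$ and at most $3T\kappa K=o(1)$. Since
$\tau=o(\kappa)$, Lemma~\ref{step} applies, and all paths of that lane
are shifted equally. In every lane, $(\mu,\nu)$ changes as for a quiet
cluster, and the error grows by $O(\tau)$.

An \defn{empty} cluster has no leaves. It replaces $(\Delta,\mu,\nu)$
by $(2\Delta,\mu-\Delta/2,\nu+\nu_0/2)$, and the error grows by
$O(\tau)$.

A \defn{round} consists of a tie cluster and a quiet cluster for each of
the $K$ lanes, then an empty cluster, then $3\log K$ quiet clusters.
The last of these restore $\nu\le\nu_0+\kappa$. Every cluster that is
not quiet is followed by a quiet one, so errors stay $O(\tau)$ and
(\ref{inv}) is maintained. We use rounds until the spacing is
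$$\Delta^*=R/(KG).$$
This takes $O(K\log K)$ clusters, with $O(KR)$ leaves in all, whose
spacings sum to $O(K\Delta^*)=O(R/G)$.

The next cluster has $2KG$ packages. To gain control of its ends as
well as its window, we \defn{flood} it with leaves equally spaced over
$[-2R,2R]$, until it has $Z=K^2G^3$ items. Above it we place clusters
without leaves until only $P=16KG$ packages remain. These form cluster
$0$, and we number them $1,\ldots,P$.

\begin{lemma}
\label{reach}
For $|\theta|\le K$, package $j$ of cluster $0$ has position
$$-2R+(j-\tfrac12)\Delta^*/4+o(\Delta^*).$$
For $0\le\theta<K$ and $|x|\le R/2$, some sequence of cuts in lane
$\theta$ exits cluster $0$ at a number in $[1,P]$ and enters the
evaluator at $x$.
\end{lemma}

\begin{IEEEproof}
All leaves below the flooded cluster have positions of magnitude at most
$(1+o(1))R$. By Lemma~\ref{drift}, so do its packages. Its $i$th item
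therefore has position $-2R+4Ri/Z+O(KGR/Z)$, wherever the packages fall.
This error is $O(\Delta^*/G)$. The clusters above it take averages and
add a drift of $O(TK\log K)=o(\Delta^*)$. Since $4R/P=\Delta^*/4$, the
first claim follows.

Exiting cluster $0$ at $j$ leads to a cut with $jZ/P$ items of the
flooded cluster. Between consecutive packages in the window there are
$(4-o(1))Z/P$ leaves. So every exit $x$ from the flooded cluster with
$|\Delta^*x|\le3R/4$ is attained for some $j$. Now follow a round
downward in one lane, starting from an interval of entry points. The
quiet clusters shift the interval. The empty cluster turns it into
every second point of an interval twice as long. The lane's own tie
cluster fills in the missing points, and the other clusters shift the
result. In terms of $\Delta x$, all shifts total $o(R)$.
\end{IEEEproof}

\section{Reaching Every Lane}
\label{lanes}

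We now add leaves above the clusters so that all $PK$ ways of exiting
cluster $0$ are optimal. Continue the numbering $1,\ldots,P$ of its
packages to the heavier packages of each list. Write $w(l,j)$ for the
weight of package $j$ of $\LL_l$, and say that a path is at $(l,j)$ if
that is the last package in its cut.

Let $g=\sigma\Delta^*/5$, and consider $1\le j\le P$ and
$|l-l_0|\le K$. By Lemma~\ref{reach}, consecutive packages have ratio
at least $1+g$, and each varies with $l$ by a factor of at most $1+g/2$.
Moreover, $w(l,j)$ is nonincreasing in $l$. This follows by induction
from the bottom cluster, since $\gamma_l$ decreases and each entry of a
sorted list is monotone in the items sorted.

Define
\begin{align*}
L(j)&=l_0+K-1-\lfloor(j-2)/(P-1)\rfloor,\\
\psi(l,j)&=j+P(l-l_0),\\
J&=1+(PK-1)(P-1).
\end{align*}
Call $(l,j)$ \defn{admissible} if $1\le j\le J+P-1$, $l\le L(j)$, and
$\psi(l,j)>-PK$. For $j$ in this range,
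$3-P\le\psi(L(j),j)\le PK+1$. Hence $(L(j),j)$ is admissible, and so is
$(L(j),j-1)$ if $j>1$. The admissible levels for a given $j$ span
$O(K)$ values, all above $l_0/2$. For $j\le P$, they are within $K$ of
$l_0$. Finally, $L(P+j)=L(j+1)-1$. Thus, if $(l-1,P+j)$ is admissible
and $j\ge1$, then so are $(l,j)$ and $(l,j+1)$.

On admissible pairs, define $W(l,j)=w(l,j)$ for $j\le P$, and
recursively
\begin{equation}
\begin{split}
\hat q_j&=W(L(j),j),\\
W(l-1,P+j)&=\gamma_{l-1}\bigl(W(l,j)+\hat q_{j+1}\bigr).
\end{split}
\label{rec}
\end{equation}
Add leaves of weights $\hat q_2,\ldots,\hat q_J$. This completes the
$n'$ weights. Hang the tree at depth
$$z=l_0+K-PK-\log P .$$

\begin{lemma}
\label{alllanes}
Every optimal path passes through some $(l_0+\theta,j)$ with
$0\le\theta<K$ and $1\le j\le P$. Each such pair lies on an optimal
path.
\end{lemma}

\begin{IEEEproof}
We first show, by induction on $j$, that on admissible pairs $W$ is
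nonincreasing in $l$ and
\begin{gather}
\hat q_j\le W(l,j)\le(1+g/2)\hat q_j,\label{var}\\
W(l,j+1)\ge(1+g)W(l,j).\label{gap}
\end{gather}
Taking $l=L(j+1)$ in these gives $\hat q_{j+1}\ge(1+g)\hat q_j$. The
claims hold within cluster $0$. For $j=P$, (\ref{gap}) holds because
$W(l,P+1)=(2+o(1))B_0$. Beyond that, monotonicity and (\ref{gap})
follow from (\ref{rec}) term by term. For (\ref{var}), put
$l^*=L(j+1)$. Then
$$\frac{W(l-1,P+j)}{\hat q_{P+j}}
=\frac{\gamma_{l-1}}{\gamma_{l^*-1}}\cdot
\frac{W(l,j)+\hat q_{j+1}}{W(l^*,j)+\hat q_{j+1}} .$$
The first factor is $1+O(K/l_0^2)=1+o(g)$, and the second is at most
$1+g/4$. This completes the induction.

Next we show that $W=w$, again by induction. If $(l-1,P+j)$ is
admissible and $j\ge1$, then
\begin{equation}
\hat q_j\le w(l,j)<\hat q_{j+1}\le w(l,j+1).
\label{order}
\end{equation}
The items of clusters $1,\ldots,h$ account for all pairs numbered up to
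$P$. Packages $1,\ldots,j$ and leaves $\hat q_2,\ldots,\hat q_{j+1}$
make $j$ more pairs. So pair $P+j$ has weights $w(l,j)$ and
$\hat q_{j+1}$, in agreement with (\ref{rec}).

By (\ref{order}), an optimal path at $(l-1,P+j)$ may always go to
$(l,j)$, which preserves $\psi$. Its only other possibility is
$(l,j+1)$, which increases $\psi$ by one. This second step is available
whenever $l-1=L(P+j)$, and then $l=L(j+1)$, so it can be repeated.

Every path starts at $(z,J+2P-2)$. For $z<l\le z+\log P$, the pair
$(l,J+1)$ is admissible, so package $J+1$ is heavier than every leaf.
The first $\log P$ cuts therefore contain all leaves, and they lead
through $(z+i,J+2P-1-2^i)$ to the pair $(L(J+P-1),J+P-1)$. There
$\psi=1$. An optimal path then stays admissible, with $\psi\ge1$, until
it reaches $1\le j\le P$. It does so at a level of at most
$L(2)=l_0+K-1$, and $\psi\ge1$ makes this level at least $l_0$.
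Conversely, take the second kind of step $i$ times, $0\le i<PK$, and the
first kind thereafter. This reaches the pair with $j+P\theta=i+1$.
\end{IEEEproof}

\section{The Lower Bound}
\label{bound}

Let $n=n'+z$. The evaluator and the rounds have $\Theta(KR)$ leaves,
and $Z$, $J$, and $z$ are $O(K^3G^2)$. Thus $n=\Theta(KR)$, with
$n\ge KR$ and $n\ge2l_0$. Scale the $n'$ weights to be integer
multiples of $M=3n\varphi(n)$. Then add $z$ more multiples of $M$, each
exceeding $\varphi(n)$ times the sum of all lighter weights. Call the
resulting sorted vector~$\p$.

This vector can be computed in $K^{O(1)}$ bit operations. The
prescribed positions and the corrections are explicit rationals of
polynomial length. Every other weight arises from them through
polynomially many rounds of sorting, addition, and multiplication by
numbers~$\gamma_l$.

Designate $N_0=2\sum_i\lfloor\log Q_i\rfloor=(2-o(1))\log K$ variables
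of $\Phi$ as \defn{inner}, and the rest as \defn{outer}. (We may add
unused variables.) A pair $(\xi,\theta)$ assigns to the inner variables
the $\lfloor\log Q_i\rfloor$ lowest bits of $\xi\bmod Q_i$ and of
$(\xi+\theta)\bmod Q_i$, for each $i$. By the Chinese remainder
theorem, every assignment arises with $0\le\xi,\theta<K$.

\begin{theorem}
\label{construction}
Assume (\ref{params}), with $K$ sufficiently large, and let
$l_{\max}\ge2l_0$. Given at most $R/G$ assignments to the outer
variables, a word RAM can compute $\e\in\{-1,0,1\}^n$, in
$n(\log n)^{O(1)}$ time, with the following properties. The vector
$\p+\e$ is positive and sorted. Any optimal code for it satisfies
$$\sum_ie_i\varphi(l_i)<0$$
if and only if one of the given assignments extends to an assignment
satisfying~$\Phi$.
\end{theorem}

\begin{IEEEproof}
Give each assignment its own slot. Consider a $\mathrm{test}(r)$ stage
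in the block of that slot. If its variable is inner and belongs to
$Q_i$, choose a cluster of the stage whose offset $t$ in the block is
congruent to $0$ or $1$ modulo $Q_i$, according to whether the variable
comes from $\xi$ or from $\xi+\theta$. If its variable is outer, choose
any cluster of the stage. In either case, the slot and
$\zeta=\xi+t\theta$ determine the literal. For each $0\le\zeta<X$ that
makes it false, increase $S$ by one at reading $y_0+T\zeta+r$. This is
done by adding $1$ to that leaf and $-1$ to the next. Similarly, in one
cluster of the bonus stage, decrease $S$ by one at each reading
$y_0+T\zeta+1$. These changes form $\e$. The leaves involved are
distinct multiples of $M$, so their order is preserved.

Optimal codes have lengths below $n$, so we may assume
$l_{\max}\le n$. For both $\p$ and $\p+\e$, an optimal code gives the
$z$ heaviest symbols lengths $1,\ldots,z$. Indeed, by the Kraft
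inequality, the first of them to deviate would be longer, and that costs
more than all lighter symbols can save. The other symbols thus form a
tree at depth $z$, and Section~\ref{paths} applies.

Under $\p$, the cost of every path or code is a multiple of $M$, and
$\e$ changes it by at most $M/3$. For an optimal code for $\p+\e$, the
sum $\sum_ie_i\varphi(l_i)$ is therefore the least change in cost among
the paths that are optimal for~$\p$.

By Lemma~\ref{alllanes}, each such path lies in a lane
$0\le\theta<K$. Suppose that it enters the evaluator at $|x|>R/2$. The
least and greatest possible exits and readings are monotone in the entry
point. So the path cannot come more than $o(R)$ inside $[-R/2,R/2]$,
and it reads no changed value.

Otherwise Lemma~\ref{forks} applies. In a block where the path stays on
track $0$, its cost is unchanged. In any other block, it follows a run
in one slot, for one pair $(\xi,\theta)$. If the slot is in use, it
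gains $2c_l$ at the bonus level $l$. By (\ref{read}), it loses
$2c_{l'}>2c_l$ at each level $l'$ where the run is charged. A negative
total thus requires an uncharged run, and hence a satisfying assignment.

Conversely, suppose that a slot and a pair $(\xi,\theta)$ satisfy
$\Phi$. The straight line in lane $\theta$ through the corresponding
opening fork enters the evaluator at $|x|\le R/4+o(R)$. By
Lemmas~\ref{reach} and~\ref{alllanes}, some optimal path enters there.
By Lemma~\ref{forks}, it may stay on track $0$ in every other block, and
take the bonus and an uncharged run in this one. Its change in cost is
negative.
\end{IEEEproof}

\begin{theorem}
\label{main}
Fix an integer $\beta\ge0$, $\alpha\in(3/5,1]$, and $\epsilon>0$.
Consider deterministic algorithms for (\ref{problem}) with integer
weights and $l_{\max}=\lceil n^\alpha\rceil$.
\begin{enumerate}
\item If the problem can be solved in $O(nl_{\max}^{1/3-\epsilon})$
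steps on a RAM with unit-cost arithmetic, then the formula hypothesis is
false for that machine.
\item Suppose that a word RAM can preprocess $\p$ in time polynomial in
its bit length so that, given any $\e\in\{-1,0,1\}^n$ with $\p+\e$
positive and sorted, it finds an optimal code for $\p+\e$ in
$O(nl_{\max}^{1/3-\epsilon})$ time. Then the formula hypothesis is
false for the word RAM.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We may assume $\epsilon\le1/3$. Fix $0<\rho'\le\epsilon/2$ with
$3/\alpha-1+4\rho'<4$. Given a formula with $N$ variables, let
$K=2^{\lfloor\rho N\rfloor}$. Here the constant $0<\rho\le1/6$ is small
enough that the $K^{O(1)}$ time needed to construct and preprocess $\p$
is $O(2^{N/2})$. Let $G$ be $K^{\rho'}$ rounded down to a power of two,
and let $R$ be $K^{3/\alpha-1}G^4$ rounded up to a power of two.

If $m^6>G$, then $s=2^{\Omega(N)}$, and exhaustive search takes
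$s^{O(1)}$ time. Otherwise (\ref{params}) holds for large $N$, and
$$2l_0\le K^3G^{4\alpha}\le l_{\max}=O(K^3G^4).$$
Split the outer assignments into $2^NK^{-2+o(1)}G/R$ batches of at most
$R/G$, and apply Theorem~\ref{construction} to each. All batches use
the same $\p$. Forming $\e$ and evaluating $\sum_ie_i\varphi(l_i)$
involve only short integers. Under either assumption, a batch takes
$KR\cdot K^{1-3\epsilon+o(1)}G^2$ time. The total is
$$2^NK^{-3\epsilon+o(1)}G^3=O\bigl(2^{(1-\epsilon\rho)N}\bigr),$$
which contradicts the hypothesis.
\end{IEEEproof}

\section{Extensions}
\label{ext}

The following consequences hold under the same hypothesis and in the
same models as Theorem~\ref{main}.

A fixed minimum length does not help. Add $2^{l_{\min}}-1$ weights,
each exceeding $\varphi(n)\sum_ip_i$. Under the penalty
$\varphi(l-l_{\min})$, they all receive length $l_{\min}$, which leaves
exactly one subtree for the original symbols. The lower bound then
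holds with $l_{\max}-l_{\min}$ in place of $l_{\max}$. Taking $\beta=0$
and $\beta=2l_{\min}$ covers both quadratic penalties named in
\cite{Baer}.

Nor does it help to limit the fringe, the difference between the longest
and shortest lengths, instead of the length. In our instances the
heaviest symbol must have length $1$, so a fringe limit of $d$ acts as
$l_{\max}=d+1$. For $d=\lceil n^\alpha\rceil$ and $3/5<\alpha\le1$,
fringe-limited coding with a quadratic penalty therefore has no
$O(nd^{1/3-\epsilon})$-time algorithm.

The result also applies to minimum-delay coding \cite{Larm}. With
Poisson arrivals at rate $1/2$, the quantity to be minimized is
$$\mathbb{E}[l]+\frac{\mathbb{E}[l^2]}{4-2\,\mathbb{E}[l]},
\qquad \mathbb{E}[l]<2,$$
where weights are normalized to probabilities. Let $A$ be the total
weight and $A'=A-p_1$. Enlarge $p_1$ until $A$ exceeds a large constant
times $n^4A'^2$. A minimum-delay code then has $l_1=1$ and lengths
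below $n$. For such codes, expanding about
$\mathbb{E}[l]=\mathbb{E}[l^2]=1$ gives delay
$$\tfrac12\,\mathbb{E}[l^2+3l]-\tfrac12+O(n^4A'^2/A^2).$$
Distinct values of $\mathbb{E}[l^2+3l]$ differ by at least $1/A$, so a
minimum-delay code solves (\ref{problem}) with $\beta=3$. It therefore
cannot be found in $O(n^{4/3-\epsilon})$ time.

A wide range of weights is unavoidable in any such bound. For a convex
penalty, some optimal code is no deeper than a Huffman code
\cite{Larm,Baer}, whose depth is $O(\log(\sum_ip_i/p_n))$. For
polynomially bounded integer weights, Package-Merge thus already takes
only $O(n\log n)$ time.

We have not shown that $4/3$ is the true exponent. Nor have we treated
other fixed penalties, such as $\delta^3$. The main obstacle there is
Lemma~\ref{ridge}, which would need a counterpart for increments $c_l$
that are not linear in~$l$.

\end{document}
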